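\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry}
\allowdisplaybreaks
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\I}{\mathcal I}
\newcommand{\cO}{\mathcal O}
\newcommand{\cT}{\mathcal T}
\newcommand{\cP}{\mathcal P}
\newcommand{\ve}{\varepsilon}
\newcommand{\hL}{\widehat\Lambda}
\newcommand{\hP}{\widehat P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\KL}{KL}
\newtheorem{assumptions}{Assumptions}[subsection]
\newtheorem{theorem}[assumptions]{Theorem}
\newtheorem{lemma}[assumptions]{Lemma}
\newtheorem{corollary}[assumptions]{Corollary}
\newtheorem{proposition}[assumptions]{Proposition}
\theoremstyle{definition}
\newtheorem{examples}[assumptions]{Examples}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}
\newtheorem*{notation*}{Notation}
\numberwithin{equation}{subsection}

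\title{Classical solutions and optimal spreads for market making under partial information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We consider the market maker of Campi and Zabaljauregui, whose order intensities depend on a hidden Markov chain, with bounded inventory and spreads. Her reduced value function is known to be a continuous viscosity solution of its dynamic programming equation, but its smoothness and the optimality of the resulting spreads were left open. We prove that it is a classical solution, and that these spreads form the unique optimal strategy, under two conditions. The observable intensities must satisfy the usual differential inequality. The discrepancy between regimes, times the smaller of the horizon and the mixing time, must lie below a threshold independent of the horizon and the generator. For proportional intensities satisfying the first condition, we obtain optimal feedback spreads without the second. In the risk-neutral exponential model with two regimes, we prove smoothness at all horizons for the parameters of the original numerical study, and we give other parameters for which smoothness fails.
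\end{abstract}

\section*{Introduction}

A market maker (MM) earns a margin on each order she fills and bears the risk of the inventory that these orders leave behind. In the framework of Avellaneda and Stoikov \cite{AS}, she balances the two through her bid and ask spreads, which determine the arrival rates of the orders. When the market is fully observed and the inventory is bounded, the Hamilton--Jacobi--Bellman (HJB) equation reduces to finitely many ordinary differential equations. These have a classical solution, and maximizing their Hamiltonians gives the optimal spreads \cite{GLFT,G}.

Campi and Zabaljauregui \cite{CZ} let the rates depend also on a hidden market regime. The MM's belief about the regime, or filter, then becomes a state variable. Their main result \cite[Thms.~3.1.1 and 3.1.4]{CZ} removes price and cash from the problem and, for a compact interval of spreads, identifies the reduced value function $\Theta$ as the unique continuous viscosity solution of a first order nonlocal equation. Two questions remain open there: whether $\Theta$ is a classical solution, and whether the spreads read off the equation are optimal. These spreads involve the derivative of $\Theta$ in the filter, and they are presented only as candidates \cite[Sect.~5]{CZ}.

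The situation is similar in related models. Colaneri, Eksi, Frey and Sz\"olgyenyi \cite{CEFS}, on whose method \cite{CZ} relies, give a viscosity characterization for optimal liquidation. Baradel and Cormier \cite{BC} give one for a point process with an unknown intensity parameter. For observations in Brownian noise, Confortola and Fuhrman \cite{CF} prove viscosity results, together with verification theorems that assume a classical solution; the latter can be obtained in uniformly elliptic cases. In \cite{BL,CHL}, optimal switching and impulse strategies are built from recursive characterizations. The pricing models of \cite{AC,FVR} have a one-sided flow whose unknown rate is constant in time. We are not aware of an answer to either question for the model of \cite{CZ}. The main obstacles are the following:
\begin{itemize}
\item The filter has no diffusion, so the equation has no second order term to smooth its solution.
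\item The spreads determine what the MM learns. Nearby beliefs lead to different spreads, which may drive the beliefs further apart.
\item Estimates based on Gr\"onwall's inequality deteriorate with the horizon, whereas long horizons are the ones of practical interest.
\end{itemize}

In this paper we address both questions, for bounded inventory and a compact interval of spreads. First, with no assumption beyond those of \cite{CZ}, we show that $\Theta$ is Lipschitz and satisfies its equation classically wherever it is differentiable in the filter, hence almost everywhere. We also construct strategies, revised at intervals of length $h$, that are optimal up to $O(h)$ (Theorem \ref{t:general}).

Secondly, we prove our main result (Theorem \ref{t:classical}). Suppose that the observable intensities satisfy the differential inequality customary under full information. Let $\ve$ be the $C^1$ distance between the intensities of different regimes, $T$ the horizon and $\kappa$ the mixing rate of the chain. If $\ve\min\{T,1/\kappa\}$ is below a threshold that depends on neither $T$ nor the generator, then $\Theta$ is a classical solution, its gradient is Lipschitz in the filter, and the candidate spreads form the unique optimal strategy. This covers short horizons and, at all horizons, chains that mix fast compared with the difference between regimes. The number of regimes and the risk aversion are arbitrary.

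Thirdly, for proportional intensities satisfying the same inequality, we prove without any smallness condition that an optimal strategy exists and obeys the candidate formula. Along its paths, every subgradient of $\Theta$ gives the same spreads (Theorem \ref{t:prop}).

Finally, we study the risk-neutral exponential model with two regimes of \cite[Sect.~5]{CZ}. An explicit criterion shows that $\Theta$ is a classical solution at every horizon for the parameters used there (Corollary \ref{c:table}). For other parameters it has a kink (Theorem \ref{t:kink}). Hence the smallness condition in our main result cannot be dropped, although we do not claim that its form is sharp.

Several of our tools are classical. Writing the value as a supremum of linear functions of the belief goes back at least to \cite{SS}, and conditioning on the first jump is standard for piecewise-deterministic processes \cite{D}. Two-sided second order bounds and differentiability along optimal paths are familiar in deterministic control \cite{CS}. Relative entropy is used to compare filters in \cite{COC}. Our kink is an indifference point in the sense of \cite{Sk}; see \cite{KR} for discontinuous experimentation policies in a diffusion model.

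\section{Setting and main assumptions}

\subsection{Description of the model}

We use the weak formulation constructed in \cite[Sect.~1]{CZ}. The reference price follows $dS_t=\mu\,dt+\sigma\,dW_t$. The regime $Y$ is a Markov chain on $\{1,\dots,k\}$ with a continuous generator $Q_t=(q^{ij}_t)$. The MM buys one unit at $S-\delta^-$ at each jump of a counting process $N^-$, and sells one at $S+\delta^+$ at each jump of $N^+$. No two of $Y,N^-,N^+$ jump together. Her cash is $X$ and her inventory is $N=n_0+N^--N^+$.

\begin{assumptions}[\textbf{Standing assumptions}]\label{a:standing}
The spreads take values in a compact interval $\D=[\delta_*,\delta^*]$, and the inventory in $\I=\{-N^*,\dots,N^*\}$ with $1\le N^*<\infty$. The intensity of $N^\pm$ is $\Lambda^\pm_{Y_{t^-}}(\delta^\pm_t)\mathbf 1_{\{\mp N_{t^-}<N^*\}}$, where each $\Lambda_i^\pm:\D\to(0,\infty)$ is continuous and decreasing.
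\end{assumptions}

A strategy $\alpha=(\delta^-,\delta^+)$ is admissible if it is predictable for the filtration of $(W,N)$. Let $U(z)=(1-e^{-\gamma z})/\gamma$ if $\gamma>0$, and $U(z)=z$ if $\gamma=0$. In both cases,
\begin{equation}\label{e:U}
U(z+z')=U(z)+e^{-\gamma z}U(z').
\end{equation}
Given $\zeta\ge0$ and a terminal cost $\ell:\I\to[0,\infty)$, the value function is
\[
V(t,s,x,n,\pi)=\sup_\alpha\mathbb E\Big[U\Big(X_T+S_TN_T-\ell(N_T)-\tfrac12\sigma^2\zeta\int_t^TN_u^2\,du\Big)\Big],
\]
where $(S_t,X_t,N_t)=(s,x,n)$ and $Y_t$ has law $\pi$.

\begin{notation*}
$\Delta$ is the probability simplex of $\R^k$ and $\Delta^\circ$ its relative interior. Gradients in $\pi$ belong to $\R^k_0=\{z:\sum_iz_i=0\}$, and $\osc$ means maximum minus minimum. The side $\pm$ is \emph{active} at $n$ if $\mp n<N^*$, and $\sum_\pm$ runs over the active sides. We write $\Lambda^\pm(\delta)$ for the diagonal matrix with entries $\Lambda_i^\pm(\delta)$, and
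\[
\hL^\pm(\pi,\delta)=\sum_i\pi_i\Lambda_i^\pm(\delta),\qquad
\pi^\pm(\delta)=\frac{\Lambda^\pm(\delta)\pi}{\hL^\pm(\pi,\delta)},\qquad
f(n)=\mu n-\tfrac12\sigma^2(\gamma+\zeta)n^2 .
\]
\end{notation*}

We take the following facts from \cite[Sects.~2 and 3]{CZ}. Let $\Pi$ be the filter, started in $\Delta^\circ$. It stays in $\Delta^\circ$, and an active side has observable intensity $\hL^\pm(\Pi_{t^-},\delta^\pm_t)$. At an order the filter jumps from $\pi$ to $\pi^\pm(\delta^\pm)$. Between orders it solves
\begin{equation}\label{e:filter}
\dot\pi=Q_t^\top\pi-\sum_\pm\hL^\pm(\pi,\delta^\pm)\big(\pi^\pm(\delta^\pm)-\pi\big),
\end{equation}
and these rules determine it. Moreover, $V=U(x+sn+\Theta(t,n,\pi))$. The HJB equation for $\Theta$ is
\begin{equation}\label{e:HJB}
\partial_t\Theta+f(n)+\ip{\nabla\Theta}{Q_t^\top\pi}+\sum_\pm\max_{\delta\in\D}H^\pm(t,n,\pi,\nabla\Theta;\delta)=0,\qquad\Theta(T,n,\pi)=-\ell(n),
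\end{equation}
where
\[
H^\pm(t,n,\pi,g;\delta)=\hL^\pm(\pi,\delta)\Big[U\big(\delta+\Theta(t,n\mp1,\pi^\pm(\delta))-\Theta(t,n,\pi)\big)-\ip{g}{\pi^\pm(\delta)-\pi}\Big].
\]
We call $\Theta$ a \emph{classical solution} if each $\Theta(\cdot,n,\cdot)$ is $C^1$ on $[0,T]\times\Delta^\circ$ and (\ref{e:HJB}) holds at every point.

\subsection{Payoff vectors}

By \cite[Thm.~3.1.1 and its proof]{CZ}, the supremum defining $V$ may be restricted to strategies that are predictable for the filtration of $N$. We do so from now on, except in Lemma \ref{l:verif}. The \emph{payoff vector} of such a strategy has coordinates
\[
J^\alpha_i(t,n)=\mathbb E\Big[U\Big(\int_t^T\big(\delta^-_udN^-_u+\delta^+_udN^+_u+f(N_u)du\big)-\ell(N_T)\Big)\,\Big|\,Y_t=i,\ N_t=n\Big].
\]
Put $w(t,n,p)=\sup_\alpha\ip{J^\alpha(t,n)}{p}$ for $p\in\R^k$. Under these strategies $W$ is independent of $(Y,N)$, and integrating it out gives
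\begin{equation}\label{e:w}
U(\Theta(t,n,\pi))=w(t,n,\pi).
\end{equation}
This formula extends $\Theta$ to all of $\Delta$.

A strategy consists of a deterministic function $(\delta_s)$, used up to the first order, and of continuations $\alpha^{s,\pm}$, used if that order arrives at time $s$ on side $\pm$ \cite[App.~A2]{B}. Let $\alpha^u$ be its continuation from time $u$ if no order has arrived. For $p\in\R^k_+$, write $|p|=\sum_ip_i$ and define
\begin{align*}
A_s(\delta)&=Q_s^\top-\sum_\pm\Lambda^\pm(\delta^\pm)-\gamma f(n)\,\mathrm{Id},\\
R(s,p,\delta)&=f(n)|p|+\sum_\pm\Big[U(\delta^\pm)\,|\Lambda^\pm(\delta^\pm)p|+e^{-\gamma\delta^\pm}w\big(s,n\mp1,\Lambda^\pm(\delta^\pm)p\big)\Big],\\
F_{t,u}(p;\delta_\cdot)&=\int_t^uR(s,p_s,\delta_s)\,ds+w(u,n,p_u),\qquad\text{where }\dot p_s=A_s(\delta_s)p_s,\quad p_t=p.
\end{align*}
The dependence on $n$ is left implicit.

\begin{lemma}\label{l:first}
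$\Theta$ is Lipschitz on $[0,T]\times\I\times\Delta$. The function $w(t,n,\cdot)$ is convex, positively homogeneous and Lipschitz, uniformly in $t$. For $t\le u\le T$ and $p\in\R^k_+$,
\begin{multline}\label{e:first}
\ip{J^\alpha(t,n)}{p}=\ip{J^{\alpha^u}(u,n)}{p_u}\\
+\int_t^u\Big\{f(n)|p_s|+\sum_\pm\big\langle U(\delta^\pm_s)\mathbf 1+e^{-\gamma\delta_s^\pm}J^{\alpha^{s,\pm}}(s,n\mp1),\,\Lambda^\pm(\delta^\pm_s)p_s\big\rangle\Big\}ds.
\end{multline}
In particular, $w(t,n,p)\le\sup_{\delta_\cdot}F_{t,u}(p;\delta_\cdot)$.
\end{lemma}
\begin{proof} See Appendix \ref{app}. \end{proof}

For $\pi\in\Delta^\circ$, let $\partial\Theta(t,n,\pi)$ be the set of $g\in\R^k_0$ such that $e^{-\gamma\Theta(t,n,\pi)}g$ is a subgradient at $\pi$ of the convex function $U(\Theta(t,n,\cdot))$ on $\Delta$. It is nonempty, and it is a singleton exactly when $\Theta(t,n,\cdot)$ is differentiable at $\pi$. By homogeneity, the subgradients of $w(t,n,\cdot)$ at $\pi$ are the vectors $c=U(\Theta)\mathbf 1+e^{-\gamma\Theta}(g-\ip g\pi\mathbf 1)$ with $g\in\partial\Theta$. For these, (\ref{e:U}) gives
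\begin{equation}\label{e:convert}
R(t,\pi,\delta)+\ip c{A_t(\delta)\pi}=e^{-\gamma\Theta}\Big\{f(n)+\ip g{Q_t^\top\pi}+\sum_\pm H^\pm(t,n,\pi,g;\delta^\pm)\Big\}.
\end{equation}

\section{Value function and HJB equation}

\subsection{General intensities}

Our regularity estimates will be proved for a discrete-time model and then passed to the limit. Consider a short interval $[t,u]$ of length $h$, and let $\Gamma$ be the transition matrix of $Y$ over it. In the discrete model the regime moves first. Then there is an outcome $o$, which is either an order on an active side ($o=\pm$) or no order ($o=0$). In regime $i$ the outcomes have probabilities
\[
P^\pm_i(\delta)=h\Lambda_i^\pm(\delta^\pm),\qquad P_i^0(\delta)=1-\sum_\pm P_i^\pm(\delta).
\]
Set $\delta^0=0$, $n^0=n$, $n^\pm=n\mp1$, $\hP^o=\sum_i\pi_iP_i^o$ and $\pi^o_i=\pi_iP_i^o/\hP^o$. For continuous $\theta:\I\times\Delta\to\R$, define
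\[
\cO\theta(n,\pi)=hf(n)+\max_{\delta\in\D^2}U^{-1}\Big(\sum_o\hP^o\,U\big(\delta^o+\theta(n^o,\pi^o)\big)\Big),\qquad
\cT_{t,u}\theta(n,\pi)=\cO\theta(n,\Gamma^\top\pi).
\]
Both operators are monotone and commute with the addition of constants. They are therefore nonexpansive in the supremum norm.

\begin{lemma}[\textbf{One step}]\label{l:step}
Let $\bar A(\delta)$ be the average of $A_s(\delta)$ over $s\in[t,u]$. Uniformly in $t,n,\pi$,
\begin{equation}\label{e:step}
w(t,n,\pi)=\max_{\delta\in\D^2}\big\{hR(u,\pi,\delta)+w(u,n,\pi+h\bar A(\delta)\pi)\big\}+O(h^2),
\end{equation}
and $\Theta(t,\cdot)=\cT_{t,u}\Theta(u,\cdot)+O(h^2)$.
\end{lemma}

\begin{proof}
Let $\alpha$ hold $\delta$ on $(t,u]$ and then follow a strategy $\alpha^o$ chosen according to the outcome. After two or more orders it may continue in any way. Since two or more jumps of $(Y,N)$ contribute $O(h^2)$,
\begin{equation}\label{e:hold}
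J_i^\alpha(t,n)=\sum_{l,o}\Gamma_{il}P_l^o(\delta)\Big[U(hf(n)+\delta^o)+e^{-\gamma(hf(n)+\delta^o)}J_l^{\alpha^o}(u,n^o)\Big]+O(h^2).
\end{equation}
Pair this with $\pi$ and maximize over $\delta$ and the $\alpha^o$. We obtain $w(t,n,\pi)\ge U(\cT_{t,u}\Theta(u,\cdot)(n,\pi))-O(h^2)$. Expanding in $h$ and using the Lipschitz property of $w$ shows that $U(\cT_{t,u}\Theta(u,\cdot)(n,\pi))$ equals the maximum in (\ref{e:step}), up to $O(h^2)$.

For the reverse inequality, take any measurable $(\delta_s)$ and start $(p_s)$ at $\pi$. Then
\[
p_u=\frac1h\int_t^u\big(\pi+h\bar A(\delta_s)\pi\big)ds+O(h^2).
\]
As $w(u,n,\cdot)$ is convex, Jensen's inequality and Lemma \ref{l:first} give
\[
F_{t,u}(\pi;\delta_\cdot)\le\frac1h\int_t^u\big\{hR(u,\pi,\delta_s)+w(u,n,\pi+h\bar A(\delta_s)\pi)\big\}ds+O(h^2).
\]
Together with $w\le\sup F_{t,u}$, this proves (\ref{e:step}). The last assertion follows because $\Theta$ is bounded.
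\end{proof}

For $h=T/L$ and $t_j=jh$, define
\begin{equation}\label{e:scheme}
\theta_L=-\ell,\qquad\theta_j=\cT_{t_j,t_{j+1}}\theta_{j+1}.
\end{equation}
The scheme generates a strategy. In state $(n,\pi)$ at time $t_j$, hold a maximizer in (\ref{e:scheme}) until $t_{j+1}$, and then move to the state $(n^o,(\Gamma^\top\pi)^o)$. If several orders have arrived, update only the inventory.

\begin{theorem}\label{t:general}
Under Assumptions \ref{a:standing}, $\Theta$ is Lipschitz and the following statements hold.
\begin{enumerate}[(i)]
\item If $\Theta(t,n,\cdot)$ is differentiable at $\pi\in\Delta^\circ$, then $\Theta(\cdot,n,\cdot)$ is differentiable at $(t,\pi)$ and (\ref{e:HJB}) holds there. The derivatives are continuous relative to the set of such points. For every $(t,n)$, almost every $\pi$ is such a point.
\item For small $h$, $\max_j\|\theta_j-\Theta(t_j,\cdot)\|_\infty\le Ch$, with $C$ independent of $h$. The strategy $\alpha$ generated from $(t_j,n,\pi)$ satisfies $\ip{J^\alpha(t_j,n)}\pi\ge w(t_j,n,\pi)-Ch$.
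\end{enumerate}
\end{theorem}

\begin{proof}
(i) Suppose $w(t_0,n,\cdot)$ has a unique subgradient $c_0$ at $\pi_0$. The subgradients of $w(u,n,\cdot)$ at $p$ converge to $c_0$ as $(u,p)\to(t_0,\pi_0)$, since they are bounded and each limit point is a subgradient. By (\ref{e:step}) and the mean value theorem for convex functions,
\[
\frac{w(t,n,\pi)-w(u,n,\pi)}{u-t}\longrightarrow\max_\delta\big\{R(t_0,\pi_0,\delta)+\ip{c_0}{A_{t_0}(\delta)\pi_0}\big\}
\]
as $t<u$ tend to $t_0$ and $\pi\to\pi_0$. Taking $t=t_0$ or $u=t_0$ gives joint differentiability, and (\ref{e:convert}) gives (\ref{e:HJB}). Continuity of the derivatives follows from the convergence of subgradients and the equation. The last statement holds by convexity.

(ii) The first bound follows from Lemma \ref{l:step} and nonexpansiveness. Let $\epsilon_j$ be the supremum over $(n,\pi)$ of $|U(\theta_j(n,\pi))-\ip{J^\alpha(t_j,n)}\pi|$. By (\ref{e:hold}), $\epsilon_j\le(1+Ch)\epsilon_{j+1}+Ch^2$. Since $\epsilon_L=0$, we get $\epsilon_j=O(h)$.
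\end{proof}

\subsection{Classical solutions}

Under full information, the optimal spreads are unique when each intensity satisfies $\Lambda'<0$ and $\Lambda\Lambda''<2(\Lambda')^2$; see \cite{G} and \cite[Sect.~4.5]{CZ}. We ask the same of the intensities that the MM observes. Primes on intensities denote derivatives in $\delta$.

\begin{assumptions}[\textbf{Regular intensities}]\label{a:reg}
Each $\Lambda_i^\pm$ is $C^2$ on $\D$, and there is $M\geq1$ such that, for all $i$, $\pi\in\Delta$ and $\delta\in\D$,
\[
\|\Lambda_i^\pm\|_{C^2}\le M,\qquad\Lambda_i^\pm\ge\frac1M,\qquad(\Lambda_i^\pm)'\le-\frac1M,\qquad2\big((\hL^\pm)'\big)^2-\hL^\pm(\hL^\pm)''\ge\frac1M.
\]
\end{assumptions}

By compactness, such an $M$ exists whenever the last three quantities have the indicated strict signs.

\begin{examples}
\begin{enumerate}
\item Intensities proportional to one positive $C^2$ function with $\Lambda'<0$ and $\Lambda\Lambda''<2(\Lambda')^2$.
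\item $\Lambda^\pm_i(\delta)=a_ie^{-b_i\delta}$ with $a_i,b_i>0$ and $r=\max_ib_i/\min_ib_i<3+2\sqrt2$. Indeed, Kantorovich's inequality gives $\hL\hL''/(\hL')^2\le(1+r)^2/(4r)<2$.
\end{enumerate}
\end{examples}

We use these assumptions through the change of variable $\lambda=\hL(\pi,\delta)$, on either side. For $d\in\R$,
\begin{equation}\label{e:concave}
\frac{\partial^2}{\partial\lambda^2}\big[\lambda\,U(\delta(\lambda)+d)\big]=e^{-\gamma(\delta+d)}\bigg[\frac{2(\hL')^2-\hL\hL''}{(\hL')^3}-\frac{\gamma\hL}{(\hL')^2}\bigg],
\end{equation}
which is negative, and bounded away from zero when $d$ is bounded.

Fix a norm $\|\cdot\|$ on $\R^k_0$. We say that $Q$ \emph{mixes at rate} $\kappa\ge0$ if $\|e^{sQ_t^\top}z\|\le e^{-\kappa s}\|z\|$ for all $s\ge0$, $t\in[0,T]$ and $z\in\R_0^k$. Then $\|\Gamma^\top z\|\le e^{-\kappa h}\|z\|$. For the $\ell^1$ norm, every generator mixes at its Dobrushin rate
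\[
\kappa=\min_t\min_{i\ne j}\Big(q_t^{ij}+q_t^{ji}+\sum_{l\ne i,j}q_t^{il}\wedge q_t^{jl}\Big)\ge0.
\]
If $Q^0$ is constant and irreducible, its positive multiples mix at proportional positive rates for the norm given by $\|z\|^2=\int_0^\infty\|e^{s(Q^0)^\top}z\|_2^2\,ds$. We put
\[
\ve=\max_{i,j,\pm}\|\Lambda_i^\pm-\Lambda_j^\pm\|_{C^1(\D)},\qquad\tau=\min\{T,1/\kappa\}.
\]
In the rest of this section, constants depend only on $k$, the norm, $M$, $\D$, $N^*$, $\gamma$, $f$ and $\ell$, unless otherwise stated. In particular, they do not depend on $T$ or $Q$.

\begin{theorem}[\textbf{Classical solution}]\label{t:classical}
Let Assumptions \ref{a:standing} and \ref{a:reg} hold, and let $Q$ mix at rate $\kappa\ge0$. There are constants $c_0,C>0$ such that, if $\ve\tau\le c_0$, then:
\begin{enumerate}[(i)]
\item $\Theta$ is a classical solution of (\ref{e:HJB}). Moreover, $\|\nabla\Theta\|\le C\ve\tau$, and $\nabla\Theta$ is Lipschitz in $\pi$ with constant $C\ve^2\tau(1+\tau)^2$.
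\item Each maximum in (\ref{e:HJB}) is attained at a single point $\widehat\delta^\pm(t,n,\pi)$. This function is continuous, and Lipschitz in $\pi$ uniformly in $t$.
\item From any initial condition with $\pi\in\Delta^\circ$, the feedback $\delta^\pm_u=\widehat\delta^\pm(u,N_{u^-},\Pi_{u^-})$ defines an optimal strategy. Every optimal admissible strategy agrees with it $du\otimes d\mathbb P$-a.e.\ on the active sides.
\end{enumerate}
\end{theorem}

The proof bounds the loss of a MM who holds the belief $\pi'$ but uses the strategy designed for $\pi$. We show that this loss is quadratic in $\pi'-\pi$. For $c\in\R^k$, let
\[
[c]_\pi=U^{-1}\Big(\sum_i\pi_iU(c_i)\Big),\qquad|c|_*=\max\{\ip cz:z\in\R^k_0,\ \|z\|\le1\}.
\]
The seminorm $|c|_*$ is equivalent to $\osc c$. We say that a continuous $\theta:\I\times\Delta\to\R$ has \emph{property} $\cP(G,K)$ if for each $(n,\pi)$ there is $c\in\R^k$ such that
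\begin{equation}\label{e:P}
[c]_{\pi'}\le\theta(n,\pi')\le[c]_{\pi'}+K\|\pi'-\pi\|^2\quad\text{for all }\pi'\in\Delta,\qquad\big|U(c-\theta(n,\pi))\big|_*\le G.
\end{equation}
Here $U$ acts on each coordinate. The vector $U(c-\theta(n,\pi))$ has $\pi$-mean zero. Hence, for $G$ below a constant $G_0$,
\begin{equation}\label{e:osc}
\max_i|c_i-\theta(n,\pi)|\le CG\le1,\qquad\text{and so}\qquad\osc\theta(n,\cdot)\le1.
\end{equation}

The first lemma controls the dependence on the inventory uniformly in the horizon.

\begin{lemma}\label{l:span}
There is a constant $B$ such that, for small $h$, the following holds. If $\osc\theta_l(n,\cdot)\le1$ for all $n$ and all $l\ge j$, then $\osc_{\I\times\Delta}\theta_j\le B$.
\end{lemma}
\begin{proof} See Appendix \ref{app}. \end{proof}

The next one is the central estimate. Changing the spreads by $y$ separates the posteriors, but it also costs an amount of order $y^2$. When $\ve K$ is small, the cost dominates.

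\begin{lemma}\label{l:key}
There are constants $G_1\in(0,G_0]$, $K_1\in(0,1]$ and $C_1$ such that, for small $h$, the following holds. If $\theta$ has $\cP(G,K)$ with $G\le G_1$ and $\ve K\le K_1$, and $\osc\theta\le B$, then $\cO\theta$ has
\[
\cP\big(G+C_1\ve h,\ (1+C_1\ve h)K+C_1(\ve+G)^2h\big).
\]
\end{lemma}

\begin{proof}
Fix $(n,\pi)$ and a maximizer $\delta$ in $\cO\theta(n,\pi)$. Let $c^o$ be the vector in (\ref{e:P}) at $(n^o,\pi^o)$. Additive constants play no role, so we omit $hf(n)$ and assume $\theta(n,\pi^0)=0$. With $d^\pm=\theta(n^\pm,\pi^\pm)$, we have $|d^\pm|\le B$ and $|c^0_i|+|c^\pm_i-d^\pm|\le CG$. For $\eta\in\D^2$, define $c(\eta)$ by
\[
U(c_i(\eta))=\sum_oP_i^o(\eta)U(\eta^o+c_i^o)=U(c_i^0)+h\sum_\pm\psi_i^\pm(\eta^\pm),
\]
where $\psi_i^\pm(\cdot)=\Lambda_i^\pm(\cdot)\big(U(\cdot+c_i^\pm)-U(c_i^0)\big)$. We show that $c=c(\delta)$ has the required properties.

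\emph{Lower bound.} Let $\hP'^o$ and $\pi'^o$ be the probabilities and posteriors associated with $(\pi',\eta)$. Bayes' rule and (\ref{e:U}) give
\begin{equation}\label{e:bayes}
\sum_o\hP'^o\,U\big(\eta^o+[c^o]_{\pi'^o}\big)=U\big([c(\eta)]_{\pi'}\big).
\end{equation}
Thus $\cO\theta(n,\pi')\ge[c(\eta)]_{\pi'}$ for all $(\pi',\eta)$, with equality at $(\pi,\delta)$. This proves the lower bound. It also shows that $\delta^\pm$ maximizes $\psi^\pm=\sum_i\pi_i\psi_i^\pm$ over $\D$.

\emph{Seminorm.} Put $a^o=\delta^o+\theta(n^o,\pi^o)-[c]_\pi$ and $v^o=U(c^o-\theta(n^o,\pi^o))$. Then
\[
U(c_i-[c]_\pi)=\sum_oP_i^o(\delta)\big(U(a^o)+e^{-\gamma a^o}v_i^o\big).
\]
Replacing $P_i^o$ by $\hP^o$ changes the sum by at most $C\ve h$. We have $\sum_o\hP^oU(a^o)=0$, and therefore $\sum_o\hP^oe^{-\gamma a^o}=1$. What remains is a convex combination of the $v^o$. The seminorm is thus at most $G+C\ve h$.

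\emph{Upper bound.} Take $\pi'\in\Delta$ and a maximizer $\delta'$ in $\cO\theta(n,\pi')$. Put $x=\|\pi'-\pi\|$ and $y^2=\sum_\pm(\delta'^\pm-\delta^\pm)^2$, with $y\ge0$.

The function $\psi^\pm$ differs from $\hL^\pm(\pi,\cdot)U(\cdot+d^\pm)$ by at most $CG$ in $C^2$. If $G_1$ is small, (\ref{e:concave}) shows that it is uniformly strongly concave in the variable $\lambda$. It therefore decreases at least quadratically away from its maximizer, including when that maximizer is an endpoint. Also, $|(\psi_i^\pm-\psi_l^\pm)'|\le C(\ve+G)$ for all $i,l$. Since $\pi'-\pi\in\R^k_0$, there is a constant $\beta>0$ such that
\begin{equation}\label{e:static}
U([c(\delta')]_{\pi'})\le U([c]_{\pi'})+h\big(-\beta y^2+C(\ve+G)xy\big).
\end{equation}

Next, $\pi_i^o-\pi_i=\pi_i(P^o_i-\hP^o)/\hP^o$. As a function of $(\pi,\delta)$, this has Lipschitz constant $C\ve$ for $o=\pm$, and $C\ve h$ for $o=0$. As $\ve\le 2M$, the posteriors $\pi'^o$ associated with $(\pi',\delta')$ satisfy
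\[
\|\pi'^0-\pi^0\|^2\le\xi:=x^2+C\ve h(x^2+y^2),\qquad\|\pi'^\pm-\pi^\pm\|^2\le\xi+C\ve(x^2+y^2).
\]
By (\ref{e:P}), it follows that
\[
\theta(n^o,\pi'^o)-K\xi\le[c^o]_{\pi'^o}+\mathbf 1_{\{o\ne0\}}C\ve K(x^2+y^2).
\]
An order has probability at most $Ch$. The concavity of $U$, (\ref{e:bayes}) and (\ref{e:static}) now give
\[
U\big(\cO\theta(n,\pi')-K\xi\big)\le U([c]_{\pi'})+h\big(-\beta y^2+C(\ve+G)xy+C\ve K(x^2+y^2)\big).
\]
Both $[c]_{\pi'}$ and the coefficient of $h$ are bounded by constants. So, for small $h$, the derivative of $U^{-1}$ lies between two positive constants on the segment joining $U([c]_{\pi'})$ to the right-hand side. Hence, for a constant $\beta'>0$,
\[
\cO\theta(n,\pi')\le[c]_{\pi'}+Kx^2+h\big(-\beta'y^2+C(\ve+G)xy+C\ve K(x^2+y^2)\big).
\]
Choose $K_1$ with $CK_1\le\beta'/2$, and maximize over $y$.
\end{proof}

\begin{lemma}[\textbf{Verification}]\label{l:verif}
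Suppose $\Theta$ is a classical solution and the maximizers in (\ref{e:HJB}) are unique, continuous, and locally Lipschitz in $\pi\in\Delta^\circ$ uniformly in $t$. Then the conclusion of Theorem \ref{t:classical}(iii) holds.
\end{lemma}
\begin{proof} See Appendix \ref{app}. \end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{t:classical}}]
(i) If $\theta$ has $\cP(G,K)$, then $(n,\pi)\mapsto\theta(n,\Gamma^\top\pi)$ has $\cP(e^{-\kappa h}G,e^{-2\kappa h}K)$. To see this, take the vector $c$ at $\Gamma^\top\pi$ and replace it by $U^{-1}(\Gamma U(c))$. Accordingly, define $G^{(L)}=K^{(L)}=0$ and
\begin{align*}
G^{(j)}&=e^{-\kappa h}\big(G^{(j+1)}+C_1\ve h\big),\\
K^{(j)}&=e^{-2\kappa h}\big((1+C_1\ve h)K^{(j+1)}+C_1(\ve+G^{(j+1)})^2h\big).
\end{align*}
Since $h\sum_{l=1}^Le^{-\kappa hl}\le\tau$, we have $G^{(j)}\le C_1\ve\tau$. Suppose $C_1\ve\tau\le1$. If $\tau=T$ then $C_1\ve T\le1$, and otherwise $C_1\ve\le\kappa$. In both cases $h\sum_{l=1}^Le^{(C_1\ve-2\kappa)hl}\le e\tau$, so
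\[
K^{(j)}\le C\ve^2\tau(1+\tau)^2,\qquad\ve K^{(j)}\le C\ve\tau(\ve+\ve\tau)^2\le C\ve\tau .
\]
Take $c_0$ so small that $G^{(j)}\le G_1$ and $\ve K^{(j)}\le K_1$ for all $j$. The terminal function $\theta_L$ has $\cP(0,0)$. By backward induction, (\ref{e:osc}) and Lemmas \ref{l:span} and \ref{l:key} show that $\theta_j$ has $\cP(G^{(j)},K^{(j)})$ and $\osc\theta_j\le B$.

Now let $h\to0$, use Theorem \ref{t:general}(ii), and take limit points of the vectors $c$. Each $\Theta(t,\cdot)$ has oscillation at most $B$ and has $\cP(G,K)$, with $G=C\ve\tau$ and $K=C\ve^2\tau(1+\tau)^2$. The function $\pi'\mapsto[c]_{\pi'}$ has gradient bounded by $CG$ and Hessian bounded by $CG^2\le CK$. Thus each $\pi$ admits a vector $g$ with $\|g\|\le CG$ and
\[
|\Theta(t,n,\pi')-\Theta(t,n,\pi)-\ip g{\pi'-\pi}|\le CK\|\pi'-\pi\|^2\qquad\text{for all }\pi'\in\Delta.
\]
So $\Theta(t,n,\cdot)$ is both semiconvex and semiconcave with constant $CK$. It is therefore differentiable with a $CK$-Lipschitz gradient \cite[Sect.~3.3]{CS}. Theorem \ref{t:general}(i) completes the proof of (i).

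(ii) Fix $(t,n,\pi)$ and an active side. Put $d=\Theta(t,n\mp1,\pi)-\Theta(t,n,\pi)$, so that $|d|\le B$, and
\[
z(\delta)=\pi^\pm(\delta)-\pi,\qquad v(\delta)=\Theta(t,n\mp1,\pi+z(\delta))-\Theta(t,n\mp1,\pi).
\]
Then $H^\pm=\hL^\pm\big[U(\delta+d+v)-\ip{\nabla\Theta}z\big]$. We have $\|z\|+\|z'\|\le C\ve$ and $\|z''\|\le C$. By (i), $|v|+|v'|\le CG$, and $v'$ has Lipschitz constant $C(G+\ve^2K)\le C\ve\tau$. Hence $H^\pm$ differs from $\hL^\pm U(\delta+d)$ by at most $C\ve\tau$ in $C^{1,1}(\D)$. After decreasing $c_0$, (\ref{e:concave}) makes it uniformly strongly concave in $\lambda$. The maximizer is then unique, and so it is continuous in $(t,\pi)$.

Let $\delta,\delta'$ be the maximizers at $\pi,\pi'$. By (i), $\partial_\delta H^\pm$ is Lipschitz in $\pi$, with constant $C(1+K)$. Adding the two quadratic growth inequalities gives $|\delta'-\delta|^2\le C(1+K)\|\pi'-\pi\|\,|\delta'-\delta|$, which proves (ii).

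(iii) This is Lemma \ref{l:verif}.
\end{proof}

\section{Proportional intensities}
\setcounter{subsection}{1}
\setcounter{assumptions}{0}
\setcounter{equation}{0}

We now remove the smallness condition and suppose instead that the regime affects only the volume of the order flow. The belief after an order then does not depend on the spread. Although $\Theta$ may fail to be smooth, the candidate formula remains valid.

\begin{theorem}[\textbf{Optimal feedback}]\label{t:prop}
Under Assumptions \ref{a:standing}, let $\Lambda_i^\pm=m_i^\pm\Lambda_0^\pm$ with $m^\pm_i>0$, where each $\Lambda=\Lambda^\pm_0$ is $C^2$ and satisfies $\Lambda'<0$ and $\Lambda\Lambda''<2(\Lambda')^2$. Let $k$, $\gamma$, $T$ and $Q$ be arbitrary. Then $H^\pm(t,n,\pi,g;\cdot)$ has a unique maximizer $\widehat\delta^\pm(t,n,\pi,g)$. From every $(t,n,\pi)$ with $\pi\in\Delta^\circ$ there is an optimal strategy such that, a.s., for all $u\in(t,T]$ and all active sides,
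\[
\delta_u^\pm=\widehat\delta^\pm(u,N_{u^-},\Pi_{u^-},g)\qquad\text{for every }g\in\partial\Theta(u,N_{u^-},\Pi_{u^-}).
\]
If moreover $k=2$, and some active side has $m_1^\pm\ne m_2^\pm$ and $\delta_*<\delta_u^\pm<\delta^*$, then $\Theta$ is differentiable at $(u,N_{u^-},\Pi_{u^-})$ and (\ref{e:HJB}) holds there.
\end{theorem}

\begin{proof}
Take $\lambda^\pm=\Lambda_0^\pm(\delta^\pm)$ as the control, and let $\mathsf m^\pm=\mathrm{diag}(m_i^\pm)$. Then $A_s$ is affine in $\lambda$ and, with $\pi=p/|p|$,
\[
R(s,p,\lambda)=f(n)|p|+\sum_\pm|\mathsf m^\pm p|\,\lambda^\pm\,U\big(\delta(\lambda^\pm)+\Theta(s,n\mp1,\pi^\pm)\big).
\]
By (\ref{e:concave}), $R$ and $H^\pm$ are strictly concave in each active $\lambda^\pm$. This proves the first assertion.

\emph{Existence.} The measurable controls $\lambda$ on $[0,T]$ form a compact metrizable set in the weak topology of $L^2$. Since $A_s$ is affine in $\lambda$, the path $(p_s)$ depends continuously on $(t,\pi,\lambda)$ in the uniform norm. Since $R$ is concave in $\lambda$, $F_{t,T}(\pi;\lambda)$ is upper semicontinuous in $(t,\pi,\lambda)$. It therefore has a maximizer $\lambda^*$ that is Borel in $(t,n,\pi)$ \cite[Prop.~7.33]{BS}. We use the pointwise version $\lambda^*_s=\limsup_{j\to\infty}j\int_{s-1/j}^s\lambda^*_r\,dr$, taken in each coordinate.

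Let $\alpha^*$ follow $\lambda^*$ and restart from the current state after each order. Subtracting (\ref{e:first}) from $w\le F_{t,T}(\pi;\lambda^*)$ bounds the gap $w-\ip{J^{\alpha^*}}\pi$ at time $t$ by $C$ times an integral over $[t,T]$ of the gaps after the first order. After $j$ iterations, the gap is at most $C(C(T-t))^j/j!$. Hence it is zero, and $\alpha^*$ is optimal.

Now follow any $\lambda$ until the first order or time $u$, whichever comes first, and then use $\alpha^*$. By (\ref{e:first}), $F_{t,u}(\pi;\lambda)\le w(t,n,\pi)$. Applying this on both $[t,u]$ and $[u,T]$ gives
\[
w(t,n,\pi)\le F_{t,T}(\pi;\lambda^*)\le F_{t,u}(\pi;\lambda^*)\le w(t,n,\pi).
\]
Thus $\lambda^*$ maximizes $F_{t,u}$ for every $u$.

\emph{Feedback.} It is enough to consider times up to and including the first order. Let $(p_s)$ be the path of $\lambda^*$, so that $\Pi_{s^-}=p_s/|p_s|$. Fix $u\in(t,T]$ and \emph{any} subgradient $c_u$ of $w(u,n,\cdot)$ at $p_u$. Let $c_s^\pm$ be the subgradient of least Euclidean norm of $w(s,n\mp1,\cdot)$ at $\mathsf m^\pm p_s$; it is Borel in $s$. Set
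\[
b_s(\lambda)=f(n)\mathbf 1+\sum_\pm\lambda^\pm\mathsf m^\pm\big(U(\delta(\lambda^\pm))\mathbf 1+e^{-\gamma\delta(\lambda^\pm)}c_s^\pm\big).
\]
For a control $\lambda$ with path $(p'_s)$, put $\widetilde F(\lambda)=\int_t^u\ip{b_s(\lambda_s)}{p'_s}ds+\ip{c_u}{p'_u}$. By homogeneity, $\widetilde F\le F_{t,u}$, with equality at $\lambda^*$. Let $c_s$ solve $-\dot c_s=b_s(\lambda_s^*)+A_s(\lambda_s^*)^\top c_s$ backwards from $c_u$. Differentiating $\ip{c_s}{p'_s}$ yields
\[
0\ge\widetilde F(\lambda)-\widetilde F(\lambda^*)=\int_t^u\big\langle b_s(\lambda_s)-b_s(\lambda_s^*)+(A_s(\lambda_s)-A_s(\lambda_s^*))^\top c_s,\ p'_s\big\rangle ds.
\]
Let $\lambda$ differ from $\lambda^*$ only on an interval shrinking to a Lebesgue point, where it takes a constant value from a countable dense set. We find that, for almost every $s\in[t,u]$, $\lambda_s^*$ maximizes
\[
\ip{b_s(\lambda)}{p_s}+\ip{c_s}{A_s(\lambda)p_s}=R(s,p_s,\lambda)+\ip{c_s}{A_s(\lambda)p_s}.
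\]
The right-hand side is continuous in $s\in[t,u]$ and strictly concave in the active controls. Its maximizer is therefore continuous in $s$. By our choice of version, $\lambda^*_u$ is the maximizer at $s=u$. As $c_u$ was arbitrary, (\ref{e:convert}) gives the feedback formula.

Finally, at an interior spread the first order condition determines $\ip g{\pi^\pm-\pi}$. If $k=2$ and $m_1^\pm\ne m_2^\pm$, this determines $g$. Then $\partial\Theta$ is a singleton and Theorem \ref{t:general}(i) applies.
\end{proof}

\section{The exponential model with two regimes}

In this section we take the model of \cite[Sect.~5]{CZ}: $\gamma=0$, $k=2$, $Q$ is constant, and
\[
\Lambda_i^\pm(\delta)=am_ie^{-b\delta},\qquad a,b>0,\quad m_1=1<m_2=m.
\]
Assumptions \ref{a:reg} and the hypotheses of Theorem \ref{t:prop} are satisfied.\footnote{We keep to equation (\ref{e:HJB}). Its scalar version in \cite[Sect.~5]{CZ} is printed with a factor $2$ in front of the derivative in $\pi$. That factor is absent from the filter equation given there, and we do not include it.}

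\subsection{An explicit criterion}

We have not computed the threshold $c_0$. For exponential intensities, replacing the squared norm in (\ref{e:P}) by the relative entropy leads to conditions that can be checked by hand.

\begin{proposition}\label{p:crit}
Let $\mu=0$, let $\ell$ be even, and let $q^{12},q^{21}>0$. Take $K\in(0,1)$, $\rho>\exp(K(\log m)^2/8)$ and
\[
0=y_{-N^*}<y_{1-N^*}<\dots<y_{N^*}<y_{N^*+1}=\infty.
\]
Put $\chi(x)=e^x-1-x$ and
\[
\overline\lambda=\frac{a\rho}e\max_{n\in\I}(y_n+y_{-n}),\qquad
\underline\lambda=\frac ae\min_{n\in\I}\Big(\frac1{y_{1-n}}+\frac1{y_{1+n}}\Big),\qquad
\omega=\frac{(m-1)(\overline\lambda-\underline\lambda)}{q^{12}+q^{21}}.
\]
Suppose that $b\delta_*\le1-\log(\rho y_{N^*})$, that $b\delta^*\ge1+\log y_{N^*}$, and that, for $-N^*<n\le N^*$,
\begin{gather}
\log y_n\ge b\big(\ell(n)-\ell(n-1)\big),\label{e:C1}\\
y_n-y_{n-1}-\rho\Big(\frac1{y_n}-\frac1{y_{n+1}}\Big)>\frac{eb}a\max\{f(n-1)-f(n),0\},\label{e:C2}\\
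\overline\lambda\,(1-K)\,\chi\Big(\frac\omega{1-K}\Big)<K\big(1+m^{-1/2}\big)^2\min\{q^{12},q^{21}\}.\label{e:C3}
\end{gather}
Then, for every $T>0$, $\Theta$ is a classical solution and the conclusion of Theorem \ref{t:classical}(iii) holds.
\end{proposition}
\begin{proof} See Appendix \ref{app}. \end{proof}

\begin{corollary}\label{c:table}
Take the parameters of \cite[Table~1]{CZ}, namely $\mu=0$, $\sigma=\zeta=0.1$, $a=2$, $b=25$, $N^*=3$, $m=5$, $q^{12}=q^{21}=5$ and $\D=[-10,10]$. Let $\ell(n)=cn^2$ with $0\le c\le0.01$. Then, for every horizon, $\Theta$ is a classical solution and the candidate spreads form the unique optimal strategy, in the sense of Theorem \ref{t:classical}(iii).
\end{corollary}

\begin{proof}
Choose $K=1/3$, $\rho=1.12$ and $(y_{-2},\dots,y_3)=(1,\,1.2,\,1.4,\,1.7,\,2.2,\,3.5)$. We have $\exp(K(\log5)^2/8)<1.115$, and the conditions on $\D$ clearly hold. Condition (\ref{e:C1}) holds because all these $y_n$ are at least $1$, while $e^{1/4}<1.7$, $e^{3/4}<2.2$ and $e^{5/4}<3.5$. For (\ref{e:C2}) we have:
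\begin{center}
\begin{tabular}{c|cccccc}
$n$&$-2$&$-1$&$0$&$1$&$2$&$3$\\\hline
left side, at least&$0.81$&$0.06$&$0.05$&$0.15$&$0.31$&$0.97$\\
right side, at most&$0$&$0$&$0$&$0.02$&$0.06$&$0.09$
\end{tabular}
\end{center}
Finally, $\overline\lambda=7.84/e<2.885$, $\underline\lambda=2/e$ and $\omega<0.86$. The left side of (\ref{e:C3}) is below $2.6$ and the right side is above $3.4$.
\end{proof}

\subsection{A value function with a kink}

Consider a MM who holds one unit of a rising asset and faces a high terminal cost. If the market is slow, she should try to sell at once. If it is active, she should wait until the last moment. In the following example, a strategy halfway between these two is worse than tossing a coin between them.

\begin{theorem}\label{t:kink}
Let $\mu=N^*=q^{12}=1$, $\zeta=0$, $\D=[-1,1]$ and $\ell(n)=cn^2$. There are $a,b,c,q^{21}>0$ and $m>1$ such that, for every $T\ge1$, the function $\Theta(T-1,1,\cdot)$ is not differentiable at some point of $\Delta^\circ$.
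\end{theorem}

\begin{proof}
By time homogeneity, take $T=1$ and start at time $0$ with $n=1$. Write $\Lambda_i^\pm(\delta)=a_ie^{-b(1+\delta)}$ and set $c=1+e/a_1$. For now let $q^{21}=0$. Below, $o(1)$ refers to the successive limits $b\to\infty$, $a_2\to\infty$, $a_1\to0$, and is uniform over strategies.

Let $T_1$ be the time of the first order, which must be a sale. Before $T_1$, the quantity $x_s=e^{-b(1+\delta_s^+)}\in(0,1]$ is deterministic. Put $E_s=\int_0^sx_r\,dr$ and $u=1-E_1\in[0,1]$. The probabilities of $\{T_1>s\}$ from the two initial regimes are
\[
\phi_1(s)=e^{-s-a_1E_s}+\int_0^se^{-r-a_1E_r-a_2(E_s-E_r)}dr,\qquad\phi_2(s)=e^{-a_2E_s}.
\]
Split each margin as $\delta=-1+(1+\delta)$. The terms $1+\delta$ contribute between $0$ and $2a_2/b$ to the expected payoff. Apart from these terms, trading after $T_1$ cannot be profitable: each order costs $1$, and the drift earns at most $1$ in total. Hence
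\begin{equation}\label{e:J}
J_i^\alpha\le-1+\int_0^1\phi_i(s)\,ds-\frac e{a_1}\phi_i(1)+o(1),
\end{equation}
with equality for strategies that quote $\delta^\pm=1$ after $T_1$.

Writing $1=x_s+(1-x_s)$ gives $\int_0^1\phi_2\le u+1/a_2$. Likewise, $1\le x_r+x_s+(1-x_r)(1-x_s)$ gives
\[
\iint_{0<r<s<1}e^{-a_2(E_s-E_r)}\,dr\,ds\le\frac2{a_2}+\frac{u^2}2.
\]
Also, $(e/a_1)\phi_1(1)\ge1/a_1-E_1$. Translate all payoff vectors by setting $\widetilde J=J-(1-1/e-1/a_1,\,-1)$. Every strategy then satisfies
\begin{equation}\label{e:frontier}
\widetilde J_1\le\tfrac12u^2-u+o(1),\qquad\widetilde J_2\le u+o(1).
\end{equation}

Consider two strategies, both quoting $\delta^\pm=1$ after $T_1$. Before $T_1$, the first quotes $\delta^+=-1$ throughout. The second quotes $\delta^+=1$ until time $1-a_2^{-1/2}$ and $\delta^+=-1$ afterwards. By the equality case of (\ref{e:J}), their translated payoff vectors are
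\begin{equation}\label{e:two}
(0,0)+o(1)\qquad\text{and}\qquad(1/e-1,\,1)+o(1).
\end{equation}
Fix $a_1$, $a_2$ and $b$ so that all errors in (\ref{e:frontier}) and (\ref{e:two}) are below $0.0005$. Passing to $q^{21}>0$ changes the law of $Y$ by $O(q^{21})$ in total variation, and hence changes all payoff vectors by $O(q^{21})$, uniformly. Choose $q^{21}>0$ so that the errors remain below $0.001$.

Let $\mathcal J$ be the closure of the set of translated payoff vectors. Up to a linear function, $\Theta(0,1,\pi)$ equals $\max_{v\in\mathcal J}\ip v\pi$. If it were differentiable on $\Delta^\circ$, the maximizer $v(\pi)$ would be unique and continuous there. By (\ref{e:frontier}), every $v\in\mathcal J$ with $v_2\ge0.49$ has $v_1<-0.36$. Comparison with (\ref{e:two}) shows that $v_2(\pi)<0.49$ near $\pi=(1,0)$, and that $v_2(\pi)>0.49$ near $\pi=(0,1)$. So some $\pi\in\Delta^\circ$ has $v_2(\pi)=0.49$ and $v_1(\pi)<-0.36$. But the midpoint of the two vectors in (\ref{e:two}) has first coordinate above $-0.32$ and second coordinate above $0.49$. One of them is therefore better than $v(\pi)$, a contradiction.
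\end{proof}

\begin{remark*}
This example satisfies Assumptions \ref{a:reg} and has an irreducible chain. Thus Theorem \ref{t:classical}(i) is false without a condition such as $\ve\tau\le c_0$. An optimal strategy obeying the candidate formula still exists, by Theorem \ref{t:prop}.
\end{remark*}

\appendix
\section{Additional proofs}\label{app}
\setcounter{subsection}{1}
\setcounter{equation}{0}

\begin{proof}[\textbf{Proof of Lemma \ref{l:first}}]
Conditionally on the past, the number of future orders is dominated by a Poisson variable, uniformly over strategies. Hence the payoff vectors and $\Theta$ are bounded. The stated properties of $w(t,n,\cdot)$ follow from its definition.

With probability $1-O(u-t)$, neither $Y$ nor $N$ jumps in $(t,u]$. Therefore $J^\alpha(t,n)=J^{\alpha^u}(u,n)+O(u-t)$, uniformly in $\alpha$. Every strategy starting at $u$ is of the form $\alpha^u$, so $w$ is Lipschitz in time on $\Delta$. By (\ref{e:w}), $\Theta$ is Lipschitz.

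For $p\in\Delta$, the $i$-th coordinate of $p_s$ is $e^{-\gamma f(n)(s-t)}\,\mathbb P(Y_s=i,\text{ no order in }(t,s])$. Split the reward at the first order or at time $u$, whichever comes first. Then (\ref{e:U}) and the identity $U(f(n)r)=\int_0^rf(n)e^{-\gamma f(n)s}ds$ give (\ref{e:first}). Bounding each continuation by $w$ gives the last assertion.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{l:span}}]
Let $\overline\theta_l$ and $\underline\theta_l$ be the maximum and minimum of $\theta_l$. By monotonicity, $\overline\theta_l\le\overline\theta_{l+1}+Ch$ and $\underline\theta_l\ge\underline\theta_{l+1}-Ch$. Put $r=\lceil1/h\rceil$. If $l+r>L$, it follows that $\osc\theta_l\le\osc\ell+C$.

Suppose $j\le l\le L-r$. By Jensen's inequality, a certainty equivalent is at most the corresponding expectation. Iterating along the maximizers of the scheme, $\theta_l\le C+\mathbb E[\theta_{l+r}(\text{state after }r\text{ steps})]$. At each step, each active side receives an order with conditional probability in $[h/M,hM]$. So any prescribed inventory is held after $r$ steps with probability at least
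\[
\min_{0\le i\le2N^*}\binom ri\Big(\frac hM\Big)^i(1-2hM)^r\ge\eta,
\]
for small $h$ and a constant $\eta\in(0,1)$. Prescribe an inventory at which $\underline\theta_{l+r}$ is attained. The hypothesis gives
\[
\overline\theta_l\le C+\eta(\underline\theta_{l+r}+1)+(1-\eta)\overline\theta_{l+r}.
\]
Hence $\osc\theta_l\le C+(1-\eta)\osc\theta_{l+r}$, and iteration proves the lemma.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{l:verif}}]
With the feedback inserted, (\ref{e:filter}) has a locally Lipschitz right-hand side. Its solutions satisfy $\dot\pi_i\ge-C\pi_i$, where $C$ may depend on $Q$, so they stay in $\Delta^\circ$. Solving from one order to the next defines an admissible strategy and its filter, uniquely.

For any admissible strategy, possibly depending on $W$, put
\[
\Xi_u=X_u+S_uN_u-\tfrac12\sigma^2\zeta\int_t^uN_r^2\,dr+\Theta(u,N_u,\Pi_u).
\]
The inventory, spreads and intensities are bounded, so $\sup_u|\Xi_u|$ has all exponential moments. The local martingales in It\^o's formula for $U(\Xi)$ are therefore martingales. With (\ref{e:HJB}), that formula gives
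\[
\mathbb E[U(\Xi_T)]=U(\Xi_t)-\mathbb E\int_t^Te^{-\gamma\Xi_u}\sum_\pm\Big(\max_\delta H^\pm(\delta)-H^\pm(\delta_u^\pm)\Big)du,
\]
where $H^\pm$ is evaluated at $(u,N_{u^-},\Pi_{u^-},\nabla\Theta)$. Since $U(\Xi_t)=V$, a strategy is optimal if and only if it satisfies the feedback relation $du\otimes d\mathbb P$-a.e.\ on the active sides. By predictability, the relation then also holds a.s.\ at the order times. Its filter thus solves the closed-loop equation, whose solution is unique.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{p:crit}}]
Multiplying $\delta$, $f$, $\ell$ and $\Theta$ by $b$, we may assume $b=1$. Put $\kappa=q^{12}+q^{21}$ and $\KL(\pi'|\pi)=\sum_i\pi_i'\log(\pi_i'/\pi_i)$. We also use
\[
\varphi(x,y)=x\log(x/y)-x+y\ge(\sqrt x-\sqrt y)^2.
\]
We prove by backward induction that, for small $h$, each $\theta=\theta_j$ satisfies:
\begin{enumerate}[(a)]
\item For each $n$ and $\pi\in\Delta^\circ$, there is $c\in\R^2$ with $0\le\theta(n,\pi')-\ip c{\pi'}\le K\KL(\pi'|\pi)$ for all $\pi'\in\Delta$.
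\item The slopes $c_2-c_1$ of all these vectors lie in one interval of length $\omega$.
\item $\theta(n-1,\pi)-\theta(n,\pi)\le\log y_n$ for all $\pi\in\Delta$ and $-N^*<n\le N^*$.
\end{enumerate}
These hold for $\theta_L$, by (\ref{e:C1}). By symmetry, every $\theta_j$ is even in $n$. Assume (a)--(c) for $\theta$. All error terms below are uniform in $j$, $n$ and $\pi$.

\emph{Step 1: the spreads.} Fix $n$, $\pi\in\Delta^\circ$ and a maximizer $\delta$ in $\cO\theta(n,\pi)$. Write $\lambda^\pm=ae^{-\delta^\pm}$, $\lambda=\sum_\pm\lambda^\pm$ and $\widehat m=\pi_1+m\pi_2$. Note that $\pi^-=\pi^+$. Let $c^o$ be the vector in (a) at $(n^o,\pi^o)$ and let $g^o$ be its slope. Put
\[
E_l=\exp\big(\theta(l,\pi^+)-\ip{c^0}{\pi^+}\big)\quad\text{for }l\in\I,\qquad E_l=0\quad\text{otherwise}.
\]
Two laws on $\{1,2\}$ whose log-odds differ by $s$ have relative entropy at most $s^2/8$. The log-odds of $\pi^+$ and $\pi^0$ differ by $\log m+O(h)$, and those of $\pi$ and $\pi^0$ by $O(h)$. So (a) gives
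\begin{equation}\label{e:E}
1\le E_n\le\rho,\qquad\ip{c^0}\pi=\theta(n,\pi)+O(h^2).
\end{equation}
By (c) and symmetry, $1/y_{1\mp n}\le E_{n\mp1}\le\rho y_{\pm n}$.

As in the lower bound of Lemma \ref{l:key}, $\delta^\pm$ maximizes $\eta\mapsto e^{-\eta}(\eta+\log E_{n\mp1})$ over $\D$. Our conditions on $\D$ ensure that it contains the unconstrained maximizer. Hence
\begin{equation}\label{e:rates}
\delta^\pm=1-\log E_{n\mp1},\qquad\lambda=\frac ae(E_{n-1}+E_{n+1})\in[\underline\lambda,\overline\lambda].
\end{equation}
The same argument shows that $\cO\theta(n,\cdot)$ is supported from below at $\pi$ by $c=c(\delta)$, where
\[
c_i(\eta)=hf(n)+c_i^0+hm_i\sum_\pm ae^{-\eta^\pm}(\eta^\pm+c_i^\pm-c_i^0).
\]
Since $\log E_{n\mp1}=\ip{c^\pm-c^0}{\pi^+}$, pairing with $\pi$ gives
\begin{equation}\label{e:incr}
\cO\theta(n,\pi)=\theta(n,\pi)+h\big(f(n)+\widehat m\lambda\big)+O(h^2).
\end{equation}

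\emph{Step 2: property (b).} By (\ref{e:rates}), the slope of $c$ is
\[
g=g^0+h\sum_\pm\lambda^\pm(m\pi_1^++\pi_2^+)(g^\pm-g^0)+h(m-1)\lambda.
\]
The first two terms form a convex combination of the $g^o$. Thus all the slopes $g$ lie in an interval of length $(1+\kappa h)\omega$. The vector for $\cT\theta$ is $\Gamma c$, whose slope is $e^{-\kappa h}g$. This proves (b).

\emph{Step 3: property (a).} Take $\pi'\in\Delta$ with maximizer $\delta'$, and mark the associated quantities with primes. By (a) and Bayes' rule,
\[
\cO\theta(n,\pi')\le\ip{c(\delta')}{\pi'}+K\sum_o\hP'^o\KL(\pi'^o|\pi^o).
\]
Apply the chain rule for relative entropy to the joint laws of regime and outcome. It bounds the last sum by
\[
\KL(\pi'|\pi)+\sum_i\pi_i'\KL\big(P_i(\delta')\,|\,P_i(\delta)\big)\le\KL(\pi'|\pi)+h\widehat m'(1+Ch)\sum_\pm\varphi(\lambda'^\pm,\lambda^\pm).
\]
With $z=\pi_2'^+-\pi_2^+$, (\ref{e:rates}) gives the exact identity
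\[
\ip{c(\delta')-c}{\pi'}=h\widehat m'\sum_\pm\big[-\varphi(\lambda'^\pm,\lambda^\pm)+(\lambda'^\pm-\lambda^\pm)(g^\pm-g^0)z\big].
\]
Put $s=1-K(1+Ch)>0$. If $|\xi|\le\omega|z|$, then $|z|\le1$ and the power series of $\chi$ give
\[
\sup_{x>0}\big\{-s\varphi(x,\lambda^\pm)+(x-\lambda^\pm)\xi\big\}=\lambda^\pm s\chi(\xi/s)\le\lambda^\pm s\chi(\omega/s)z^2.
\]
Let $r_i=\pi_i'/\pi_i$. Then $z=m\pi_1\pi_2(r_2-r_1)/(\widehat m\widehat m')$. By the Cauchy--Schwarz inequality, $(\sqrt{r_1}+\sqrt{r_2})^2\le\widehat m\widehat m'/(m\pi_1\pi_2)$. Hence
\[
\widehat m'z^2\le\frac{m\pi_1\pi_2}{\widehat m}(\sqrt{r_1}-\sqrt{r_2})^2\le\frac{(\sqrt{r_1}-\sqrt{r_2})^2}{(1+m^{-1/2})^2}.
\]
Combine these bounds with (\ref{e:C3}). There is $q<\min\{q^{12},q^{21}\}$ such that, for all small $h$,
\begin{equation}\label{e:entropy}
0\le\cO\theta(n,\pi')-\ip c{\pi'}\le K\big[\KL(\pi'|\pi)+hq(\sqrt{r_1}-\sqrt{r_2})^2\big].
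\end{equation}

Now let $\pi=\Gamma^\top\nu$ and $\pi'=\Gamma^\top\nu'$, with $\nu\in\Delta^\circ$, and put $\bar r_i=\nu_i'/\nu_i$. Each $r_l$ is an average of $\bar r_1$ and $\bar r_2$. As $\det\Gamma>0$, the sequence $\bar r_1,r_1,r_2,\bar r_2$ is monotone. For small $h$ we have $\Gamma_{12},\Gamma_{21}\ge hq$. Keeping only the terms with $i\ne l$,
\[
\KL(\nu'|\nu)-\KL(\pi'|\pi)=\sum_{i,l}\nu_i\Gamma_{il}\,\varphi(\bar r_i,r_l)\ge hq(\sqrt{r_1}-\sqrt{r_2})^2.
\]
Together with (\ref{e:entropy}), this proves (a) for $\cT\theta$.

\emph{Step 4: property (c).} It suffices to prove (c) for $\cO\theta$. Suppose that the maximum of $\cO\theta(n-1,\cdot)-\cO\theta(n,\cdot)$ exceeds $\log y_n$. Both functions are differentiable on $\Delta^\circ$, by (\ref{e:entropy}). If the maximum is attained at some $\pi\in\Delta^\circ$, their slopes agree there. Otherwise, take $\pi\in\Delta^\circ$ so close to a maximizing endpoint that the difference still exceeds $\log y_n$ and $|\pi_2^+-\pi_2|\le h$.

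Mark with a tilde the quantities of Step 1 for $(n-1,\pi)$. Since $g=g^0+O(h)$, in either case $(\tilde g^0-g^0)(\pi^+_2-\pi_2)=O(h)$. By (c), (\ref{e:E}) and (\ref{e:incr}), $\ip{\tilde c^0-c^0}\pi=\log y_n+O(h)$. Therefore $\ip{\tilde c^0-c^0}{\pi^+}=\log y_n+O(h)$. It follows from (a) and (\ref{e:rates}) that
\[
E_{n-1}\ge y_n+O(h),\qquad\tilde\lambda=\frac ae\,\frac{E_{n-2}+E_n}{y_n}+O(h).
\]
By (c), $E_{n-2}\le y_{n-1}E_{n-1}$ and $E_{n+1}\ge E_n/y_{n+1}$. Hence
\begin{align*}
\frac ea(\tilde\lambda-\lambda)&\le E_{n-1}\Big(\frac{y_{n-1}}{y_n}-1\Big)+E_n\Big(\frac1{y_n}-\frac1{y_{n+1}}\Big)+O(h)\\
&\le y_{n-1}-y_n+\rho\Big(\frac1{y_n}-\frac1{y_{n+1}}\Big)+O(h).
\end{align*}
Since $\widehat m\ge1$, (\ref{e:C2}) and (\ref{e:incr}) give $\cO\theta(n-1,\pi)-\cO\theta(n,\pi)<\log y_n$ for small $h$. This contradiction completes the induction.

Letting $h\to0$, property (a) passes to every $\Theta(t,\cdot)$. So $\Theta$ is differentiable in $\pi\in\Delta^\circ$, and its gradient is locally Lipschitz, uniformly in $t$. By Theorem \ref{t:general}(i), it is a classical solution. The maximizer of $H^\pm$ is the projection onto $\D$ of
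\[
1-\Theta(t,n\mp1,\pi^+)+\Theta(t,n,\pi)+\ip{\nabla\Theta(t,n,\pi)}{\pi^+-\pi},
\]
so Lemma \ref{l:verif} applies.
\end{proof}

\end{document}
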